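# Optimal Deterministic Competitive Ratios for Budgeted Cloud Provisioning with Non-Concave, Imperfectly Forecast Utilities

Claude

*Autonomous unpublished manuscript*

***Abstract*—An enterprise that rents cloud resources from a fixed budget must commit its spending before it learns later prices. Liu, Chen, Liu and Yang gave a $c(1+\ln\theta)$-competitive algorithm for this problem, where $c$ and $\theta$ bound the variation of marginal utility within and across time slots. Their lower bound is $1+\ln\theta$. We close this gap and determine when their ratio can be beaten. Suppose the current marginal utility is forecast within a known factor $\rho\in[1,c]$, so that $\rho=c$ is their model. When the budget is an integer multiple of the per-slot spending limit, we give an explicit equation for the optimal deterministic ratio and an algorithm attaining it. For other budgets, we compute the optimal ratio to any accuracy. The optimum is strictly below $c(1+\ln\theta)$ whenever $\rho<c$ and $\theta>1$, and the saving can be an unbounded factor. For $\rho=c$, we prove that $c(1+\ln\theta)$ is optimal, even among randomized algorithms. None of these results assumes concavity.**

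## I. Introduction

The quality of service (QoS) that a dollar buys in the cloud changes with prices and demand. An enterprise with a fixed budget therefore weighs today's service against opportunities it cannot yet see. Returns need not diminish: a small rental may be of little use while a large one is valuable.

Liu, Chen, Liu and Yang [1] model this as the online resource provisioning problem (ORP). Their algorithms, CRT and PARL, see only a lower bound on the current marginal utility and are $c(1+\ln\theta)$-competitive. Their guarantee needs concavity when the budget $\Delta$ is not a multiple of the per-slot limit $\delta$. They also leave a factor $c$ between their upper and lower bounds.

Related guarantees require more structure. Linear utilities give one-way trading [2], whose optimal ratio with an unknown horizon is $1+\ln\theta$; see [3], [7]. CR-Pursuit [3] treats concave, exactly known utilities. For such utilities, Sun et al. [5], building on [4], obtain a threshold algorithm whose ratio in our notation is $1+\ln(c\theta)$. Tan et al. [6] find optimal deterministic thresholds for unit-size requests. For the non-concave utilities of [1], the best guarantee we know of is $c(1+\ln\theta)$, even when the current utility is known exactly.

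The parameter $c$ combines two effects, forecast error and the variation of marginal utility within a slot. We separate them by writing $c=\rho\kappa$, where $\rho$ is the forecast error. Our contributions are as follows.

- For $\Delta/\delta=N\in\mathbb Z^+$, the optimal deterministic ratio is exactly $\rho R_N(\kappa,\theta)$, where $R_N$ solves equation (5) below. It is strictly less than $c(1+\ln\theta)$ if $\rho<c$ and $\theta>1$ (Theorem 1).
- For every $\delta\le\Delta$, the optimal ratio in the model of [1] is exactly $c(1+\ln\theta)$, with or without randomization and without concavity (Theorems 2 and 3). Some forecast information is thus necessary for any improvement.
- For arbitrary $\Delta/\delta$, we characterize the optimal deterministic ratio and construct an algorithm within a factor $1+\varepsilon$ of it (Theorem 3).
- The gain can be unbounded. With exact forecasts, $\delta=\Delta$ and $\theta=\sqrt c\to\infty$, the optimal deterministic ratio is $(2+o(1))c$, while the guarantee of [1] is about $\frac12c\ln c$ (Proposition 1).

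Our per-slot decision rule is the pseudo-utility rule of [5]. The new parts are its analysis without concavity, the threshold, and the matching adversary.

Section II states the model. Section III gives the algorithm and the main theorem, and Section IV treats general budgets. Section V evaluates the ratios, and Section VI concludes.

## II. System Model and Problem Formulation

### A. System Model

*a) Cost and Cost Constraints:* In slot $t=1,\dots,T$ the enterprise spends $x_t\in[0,\delta]$. Total spending is at most $\Delta\ge\delta$, and $T$ is unknown. We rescale so that $\Delta=1$.

*b) Quality of Service:* Slot $t$ yields QoS $f_t(x_t)$, where $f_t$ is differentiable and $f_t(0)=0$. We keep both assumptions of [1].

**Assumption 1.** $p(t)\le f_t'(x)\le c\,p(t)$ on $[0,\delta]$, for a known $c\ge1$.

**Assumption 2.** $p(t)\in[L,U]$ with $L>0$, and $\theta=U/L$ is known.

*c) Information Revealing Manner:* Before choosing $x_t$, the enterprise sees $p(t)$ and a measurable forecast $h_t$ of the marginal utility.

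**Assumption 3.** $h_t(x)\le f_t'(x)\le\rho\,h_t(x)$ on $[0,\delta]$, for a known $\rho\in[1,c]$.

For $\rho=c$ one can always take $h_t\equiv p(t)$, which is the model of [1]. For $\rho=1$ the current utility is known, as in [3], [5].

Put $\kappa=c/\rho$. Replacing $h_t$ by $\min\{\max\{h_t,p(t)\},\kappa p(t)\}$ preserves Assumption 3, by Assumption 1. We therefore assume $p(t)\le h_t\le\kappa p(t)$ and set $g_t(x)=\int_0^xh_t$. Then

$$g_t\le f_t\le\rho\,g_t .\tag{1}$$

Our algorithm needs neither $L$, $U$ nor any feedback on $f_t$. Our lower bounds hold even if $L$ and $U$ are known and $f_t$ is disclosed after slot $t$.

### B. Online Optimization Problem Formulation

The problem is

$$\max\ \sum_{t=1}^Tf_t(x_t)\quad\text{s.t.}\quad\sum_{t=1}^Tx_t\le1,\quad x_t\in[0,\delta].\tag{ORP}$$

As in [1], ORP\* is the case $\delta=\Delta$. Write OPT for the offline optimum and ALG for the online QoS.

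**Definition 1.** An algorithm is $\pi$-competitive if $\mathrm{OPT}\le\pi\,\mathrm{ALG}$ on every input. For a randomized algorithm the input is fixed in advance and ALG is replaced by its expectation. The optimal ratio is the infimum of the achievable $\pi$.

## III. Online Algorithm Design and Analysis

### A. Online Algorithm Design

A *threshold* is a nondecreasing, right-continuous function $\phi:[0,\infty)\to[1,\kappa\theta]$ with $\phi=\kappa\theta$ on $[1,\infty)$. Let $\Phi(w)=\int_0^w\phi$. Let $\bar w$ be the largest $w\in[0,1]$ such that $\phi=1$ on $[0,w)$.

> **Algorithm 1: Provisioning with threshold $\phi$**
>
> Set $w_0=0$. In each slot $t$:
> 1. Set $L_t=\min_{\tau\le t}p(\tau)$ and $I_t=[0,\min\{\delta,1-w_{t-1}\}]$.
> 2. Spend the largest maximizer $x_t\in I_t$ of
> $$J_t(x)=g_t(x)-L_t\big[\Phi(w_{t-1}+x)-\Phi(w_{t-1})\big].$$
> 3. Set $w_t=w_{t-1}+x_t$.

The algorithm is feasible by construction. Each slot requires one maximization of a continuous, possibly non-concave function of one variable.

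The analysis rests on the functions

$$m(w)=\kappa\min\{\phi(w),\theta\},\qquad G_w(y)=\int_0^y\min\{\phi(w+z),m(w)\}\,dz .$$

Informally, $G_w$ is the most valuable utility that an adversary can offer at spending level $w$ without letting the algorithm gain on its threshold. Its slope follows $\phi$ until the bound $\kappa$ stops it from rising.

We have $\phi(w)\le m(w)\le\kappa\theta$. So $G_w(y)$ is convex in $y$ with slopes in $[\phi(w),m(w)]$. It is nondecreasing in $w$ and at most $\Phi(w+y)-\Phi(w)$.

Let $H(w)$ be the maximum of $\sum_iG_w(y_i)$ over finite lists with $y_i\in[0,\delta]$ and $\sum_iy_i\le1$. Put $n=\lceil1/\delta\rceil$. By convexity and monotonicity,

$$H(w)=\sum_{i=1}^nG_w(r_i),\qquad r_1=\dots=r_{n-1}=\delta,\quad r_n=1-(n-1)\delta .\tag{2}$$

In particular, $H\ge1$ and $H(1)=\kappa\theta$. The next two lemmas hold for every $\delta$. They show that comparing $H$ with $\Phi$ gives both upper and lower bounds.

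**Lemma 1.** *If $\pi\ge1$ and $H\le\pi\Phi$ on $[\bar w,1]$, then Algorithm 1 is $\rho\pi$-competitive.*

*Proof.* Put $u_t=J_t(x_t)\ge0$ and $d_t=\Phi(w_t)-\Phi(w_{t-1})$, so that $g_t(x_t)=u_t+L_td_t$. We first show that

$$g_t(y)\le u_t+L_tG_{w_t}(y)\qquad\text{for all }y\in[0,\delta].\tag{3}$$

If $y\le x_t$, then $J_t(y)\le u_t$ gives $g_t(y)\le u_t+L_t\phi(w_t)y$, which implies (3).

Let $y>x_t$. We claim that $p(t)\le L_t\min\{\phi(w_t),\theta\}$. Assumption 2 gives $p(t)\le\theta L_t$, which suffices if $w_t=1$. If $w_t<1$, then $x_t$ is not the right endpoint of $I_t$. For small $\varepsilon>0$, maximality gives

$$p(t)\varepsilon\le g_t(x_t+\varepsilon)-g_t(x_t)\le L_t[\Phi(w_t+\varepsilon)-\Phi(w_t)].$$

Right-continuity of $\phi$ now yields $p(t)\le L_t\phi(w_t)$, proving the claim. Hence $h_t\le L_tm(w_t)$ everywhere.

Let $z$ be the smaller of $y-x_t$ and $\inf\{z'\ge0:\phi(w_t+z')\ge m(w_t)\}$. Then $w_t+z\le1$ and $x_t+z\le\delta$, so $x_t+z\in I_t$. Using $J_t(x_t+z)\le u_t$, we get

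$$\begin{aligned}g_t(y)&\le g_t(x_t+z)+L_tm(w_t)(y-x_t-z)\\&\le u_t+L_t\big[d_t+\Phi(w_t+z)-\Phi(w_t)+m(w_t)(y-x_t-z)\big]\\&=u_t+L_t\big[d_t+G_{w_t}(y-x_t)\big].\end{aligned}$$

Since $d_t\le\phi(w_t)x_t\le G_{w_t}(y)-G_{w_t}(y-x_t)$, inequality (3) follows.

Now let $(y_t)$ be an optimal offline solution, and put $e_t=(g_t(y_t)-u_t)/L_t$. We claim that for every $\tau$,

$$\sum_{t\le\tau}e_t\le\pi\Phi(w_\tau)=\pi\sum_{t\le\tau}d_t.\tag{4}$$

If $w_\tau\ge\bar w$, then (3) bounds the left side by $\sum_{t\le\tau}G_{w_\tau}(y_t)\le H(w_\tau)\le\pi\Phi(w_\tau)$.

If $w_\tau<\bar w$, then $x_t=\delta$ for all $t\le\tau$. Otherwise $J_t$ would be nondecreasing just to the right of $x_t$, where $\phi=1$ and $h_t\ge L_t$, and $x_t$ would not be the largest maximizer. Thus $g_t(y_t)\le g_t(x_t)$, so $e_t\le d_t$ and (4) holds.

Multiply (4) by $L_\tau-L_{\tau+1}\ge0$, with $L_{T+1}=0$, and sum over $\tau$. This gives $\sum_tL_te_t\le\pi\sum_tL_td_t$. By (1),

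$$\frac{\mathrm{OPT}}\rho\le\sum_t(u_t+L_te_t)\le\pi\sum_t(u_t+L_td_t)=\pi\sum_tg_t(x_t)\le\pi\,\mathrm{ALG}.\qquad\square$$

**Lemma 2.** *If $\pi>0$ and some threshold satisfies $H\ge\pi\Phi$ on $[0,1]$, then no deterministic algorithm has ratio below $\rho\pi$.*

*Proof.* Fix a deterministic algorithm and a small $\varepsilon>0$. Take $L=1$ and $U=\theta$. Let $w_t$ be the algorithm's total spending after slot $t$. In slot $t$, with $w=w_{t-1}$, announce

$$p(t)=\min\{\phi(w),\theta\},\qquad h_t(x)=\frac1\varepsilon\int_{x-\varepsilon}^x\min\{\phi(w+z^+),m(w)\}\,dz,$$

where $z^+=\max\{z,0\}$. The averaging makes $h_t$ continuous. We have $p(t)\le h_t\le\kappa p(t)$ and

$$G_w(y)-\kappa\theta\varepsilon\le g_t(y)\le G_w(y).$$

Call slot $t$ *boosted* if $x_t\le\varepsilon2^{-k-1}$, where $k$ is the number of earlier boosted slots. Set $f_t=\rho g_t$ in boosted slots and $f_t=g_t$ in the others. Assumptions 1–3 hold. Because the algorithm is deterministic, this defines a fixed infinite input, every prefix of which is an instance.

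Feasibility implies $w_t\uparrow w_\infty\le1$ and $x_t\to0$. So infinitely many slots are boosted, and the total spending in them is at most $\varepsilon$. Also $g_t(x_t)\le\Phi(w_t)-\Phi(w_{t-1})$. Hence on every prefix,

$$\mathrm{ALG}\le\Phi(w_\infty)+c\theta\varepsilon .$$

Choose $s$ with $\Phi(w_s)\ge\Phi(w_\infty)-\varepsilon$, and end the input after $n$ further boosted slots. Spending $r_1,\dots,r_n$ in those slots earns at least $\rho(H(w_s)-n\kappa\theta\varepsilon)$. Meanwhile, $\mathrm{ALG}\le H(w_s)/\pi+(1+c\theta)\varepsilon$. Since $H(w_s)\ge1$, the competitive ratio is at least

$$\frac{\rho(1-n\kappa\theta\varepsilon)}{1/\pi+(1+c\theta)\varepsilon}.$$

Let $\varepsilon\to0$. $\square$

### B. The Optimal Threshold for $\Delta/\delta\in\mathbb Z^+$

Let $\delta=1/N$. The case $N=1$ is ORP\*. We construct one threshold that satisfies both lemmas. For $\pi>0$, put

$$a=1+\pi/N,\qquad\gamma=\min\{\kappa,a\},\qquad b=a/\gamma-1 .$$

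Let $\xi_1,\xi_2,\dots$ be independent and uniform on $(0,1)$, and set

$$Q_0=\kappa\theta,\qquad Q_j=Q_{j-1}\,\xi_j^{\,b}/\gamma .$$

Then $\mathbb EQ_j=\kappa\theta a^{-j}$. These variables serve only to describe a deterministic threshold. Define $R_N=R_N(\kappa,\theta)$ as the solution $\pi$ of

$$\boxed{\ \sum_{j\ge1}\mathbb E\min\{1,Q_j\}=N\ }\tag{5}$$

The solution exists and is unique. Each factor $\xi_j^b/\gamma$ is continuous and strictly decreasing in $\pi$, and tends to $1$ as $\pi\downarrow0$. The series is dominated by $\sum_{j\ge1}\kappa\theta a^{-j}=\kappa\theta N/\pi$. Its sum therefore decreases continuously and strictly from $\infty$ to $0$.

Fix $\pi=R_N$. For $q>0$ and $w\in[0,1)$, define

$$M(q)=\sum_{j\ge1}\Pr(Q_j>q),\qquad W(q)=1-\frac{M(q)}N,\qquad\phi(w)=\inf\{q\ge1:W(q)>w\}.\tag{6}$$

The function $W$ is nondecreasing and right-continuous. It equals $1$ for $q\ge\kappa\theta/\gamma$, and $W(1)\ge0$ by (5). Thus $\phi$, extended by $\kappa\theta$ on $[1,\infty)$, is a threshold with $\bar w=W(1)$.

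**Lemma 3.** *The threshold (6) has the following properties.*

1. *$\Phi(1)=\kappa\theta/\pi$.*
2. *$H\ge\pi\Phi$ on $[0,1]$, with equality on $[\bar w,1]$.*
3. *$H\le\gamma\phi$ on $[0,1)$, with strict inequality if $\gamma>1$.*

*Proof.* Integrating over the level sets of $\phi$ and using (5),

$$\Phi(1)=1+\frac1N\int_1^\infty M(q)\,dq=1+\frac1N\sum_{j\ge1}\big(\mathbb EQ_j-\mathbb E\min\{1,Q_j\}\big)=\frac{\kappa\theta}\pi .$$

This proves part 1 and shows that $H(1)=\pi\Phi(1)$. By (2), $H(w)=NG_w(1/N)$. There are two cases.

*Case $a\le\kappa$.* Here $\gamma=a$, $b=0$ and $Q_j=\kappa\theta a^{-j}$. So

$$\phi(w)=\max\{1,Q_{\lceil N(1-w)\rceil}\}\qquad\text{for }0\le w<1+1/N .$$

For $w\in[0,1)$ this gives $\phi(w+1/N)\le a\phi(w)$, with equality if $w\ge\bar w$. It follows that $\phi(w+1/N)\le m(w)$, so the cap in $G_w$ is inactive and $H(w)=N\int_w^{w+1/N}\phi$. Almost everywhere,

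$$H'(w)=N[\phi(w+1/N)-\phi(w)]\le\pi\phi(w),$$

with equality on $(\bar w,1)$. Integrating backward from $1$ proves part 2.

*Case $a>\kappa$.* Here $\gamma=\kappa$, $b>0$ and $Q_1<\theta$. Given $Q_{j-1}=y$, the variable $Q_j$ has distribution function $(\kappa q/y)^{1/b}$ for $0<q<y/\kappa$. Its density is this expression divided by $bq$. Also, $Q_j>q$ implies $Q_{j-1}>\kappa q$. The unconditional density of $Q_j$ at $q$ is therefore

$$\frac{\Pr(Q_{j-1}>\kappa q,\ Q_j\le q)}{bq}=\frac{\Pr(Q_{j-1}>\kappa q)-\Pr(Q_j>q)}{bq}.$$

Sum over $j\ge1$. We find that $M$ is continuous, vanishes on $[\theta,\infty)$, and satisfies

$$-bq\,M'(q)=1-M(q)+M(\kappa q)>0\qquad(0<q<\theta).\tag{7}$$

Positivity comes from the term $j=1$. Equation (7) is the renewal equation of a counter with dead time [8], written on a logarithmic price scale.

Thus $W$ maps $[1,\theta]$ increasingly onto $[\bar w,1]$, and $\phi(W(q))=q$ for $1\le q<\theta$. Fix $q\in[1,\theta]$ and put $w=W(q)$, so that $m(w)=\kappa q$. For $q\le u<\kappa q$, the set $\{z\in[0,1/N]:\phi(w+z)>u\}$ has length $1/N-W(u)+W(q)$. This is nonnegative because (7) gives $W(\kappa q)-W(q)\le1/N$. Consequently,

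$$H(W(q))=q+\int_q^{\kappa q}\big[1-M(q)+M(u)\big]\,du .$$

Differentiate, and use (7) and $\kappa(1+b)=a$:

$$\begin{aligned}\frac d{dq}H(W(q))&=\kappa\big[1-M(q)+M(\kappa q)\big]-(\kappa-1)qM'(q)\\&=-(a-1)qM'(q)=\pi qW'(q)=\pi\frac d{dq}\Phi(W(q)).\end{aligned}$$

Since $H(1)=\pi\Phi(1)$, we obtain $H=\pi\Phi$ on $[\bar w,1]$.

On $[0,\bar w]$ we have $m=\kappa$, so $H(w)=N\int_w^{w+1/N}\min\{\phi,\kappa\}$. There $H'\le N(\kappa-1)<\pi=\pi\Phi'$ almost everywhere. Integrating backward from $\bar w$ completes part 2.

Finally, in both cases $H(w)$ is the average over $z\in[0,1/N]$ of $\min\{\phi(w+z),m(w)\}$. This quantity is at most $\gamma\phi(w)$, and it tends to $\phi(w)$ as $z\downarrow0$. Part 3 follows. $\square$

We can now prove the **main result**.

**Theorem 1.** *Let Assumptions 1–3 hold, let $\Delta/\delta=N\in\mathbb Z^+$, and put $\kappa=c/\rho$. The optimal deterministic competitive ratio of ORP is exactly*

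$$\rho\,R_N(\kappa,\theta),$$

*and Algorithm 1 with threshold (6) attains it. Moreover, $\rho R_N\le c(1+\ln\theta)$, with strict inequality whenever $\rho<c$ and $\theta>1$.*

*Proof.* Let $\pi=R_N$. Since $\kappa\theta/\pi=\Phi(1)\le\kappa\theta$, we have $\pi\ge1$. Lemmas 1–3 then give the first assertion.

For the comparison we prove

$$\pi\le\gamma\big(1+\ln(\kappa\theta/\gamma)\big),\tag{8}$$

with strict inequality if $\kappa>1$ and $\theta>1$. If $\pi\le\gamma$, this follows from $\gamma\le\kappa$.

Suppose $\pi>\gamma$. Lemma 3 gives $(\ln\Phi)'\ge\pi/\gamma$ almost everywhere on $(0,1)$, strictly if $\kappa>1$. Integrate from $\gamma/\pi$ to $1$ and use $\Phi(w)\ge w$:

$$\frac{\kappa\theta}\pi=\Phi(1)\ge\frac\gamma\pi\,e^{\pi/\gamma-1}.$$

This is (8), and it is strict if $\kappa>1$. The function $x(1+\ln(\kappa\theta/x))$ increases on $(0,\kappa\theta]$, so the right side of (8) is at most $\kappa(1+\ln\theta)$. Multiply by $\rho$. $\square$

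The next theorem shows that randomization cannot remove the factor $\rho$. Its proof adds random boosts to the rising-price input familiar from one-way trading [2]–[4].

**Theorem 2.** *Under Assumptions 1–3 and for every $\delta\le\Delta$, no randomized algorithm has ratio below $\rho(1+\ln(\kappa\theta))$. For $\rho=c$, this bound is $c(1+\ln\theta)$.*

*Proof.* Fix $k\in\mathbb Z^+$ and $\varepsilon\in(0,1)$, and put $q_i=(\kappa\theta)^{i/k}$. The input has phases $i=0,\dots,k$. In phase $i$, announce $p(t)=\min\{q_i,\theta\}$ and $h_t\equiv q_i$.

Independently in each slot, set $f_t(x)=\rho q_ix$ with probability $\varepsilon$, and $f_t(x)=q_ix$ otherwise. Make each phase long enough that it has at least $n$ slots of the first kind with probability at least $1-\varepsilon$.

Consider a $\pi$-competitive algorithm, and let $s_j$ be its expected spending in phase $j$. Then $\sum_js_j\le1$. Each decision is independent of the coin for its own slot. Since the input may end after any phase $i$,

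$$(1-\varepsilon)\rho q_i\le\pi(1+\rho\varepsilon)\sum_{j\le i}q_js_j .$$

Multiply by $1/q_i-1/q_{i+1}$, with $1/q_{k+1}=0$, and sum over $i$:

$$(1-\varepsilon)\rho\big[1+k\big(1-(\kappa\theta)^{-1/k}\big)\big]\le\pi(1+\rho\varepsilon).$$

Let $\varepsilon\to0$ and then $k\to\infty$. $\square$

## IV. Algorithm Design for General ORP

We now allow any $\delta\in(0,1]$. In place of a formula, we build the threshold backward from $w=1$ and use it to test a candidate ratio $\pi$. Assume for this construction that $\kappa\theta>1$.

> **Algorithm 2: Threshold for a candidate $\pi\ge1$ and a grid size $K$**
>
> Put $\eta=(\kappa\theta-1)/K$, $q_k=\kappa\theta-k\eta$ and $m_k=\kappa\min\{q_k,\theta\}$. Set $v_0=1$ and $\phi_0\equiv\kappa\theta$ on $\mathbb R$. For $k=1,\dots,K$:
> 1. Let $\phi_k=q_k$ on $(-\infty,v_{k-1})$ and $\phi_k=\phi_{k-1}$ on $[v_{k-1},\infty)$.
> 2. For $w\le v_{k-1}$, define
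> $$S_k(w)=\kappa\theta-\pi\int_w^1\phi_k-\sum_{i=1}^n\int_w^{w+r_i}\min\{\phi_k,m_k\}.$$
> 3. Let $v_k$ be the smallest $w\le v_{k-1}$ with $S_k(w)\ge0$.
>
> Return $\phi=\phi_K$, restricted to $[0,\infty)$.

Each iteration solves one piecewise linear equation.

**Lemma 4.** *Algorithm 2 is well defined. Put $\zeta=(\kappa+\pi+n)\eta$. If its output satisfies $\pi\Phi(1)\ge\kappa\theta$, then $H\le\pi\Phi$ on $[\bar w,1]$. Otherwise $H\ge\pi\Phi/(1+\zeta)$ on $[0,1]$.*

*Proof.* For $k=0$, the formula in step 2 gives $S_0(w)=-\pi\kappa\theta(1-w)$ on $(-\infty,1]$. For every $k\ge0$, almost everywhere on the domain of $S_k$,

$$S_k'(w)=(\pi+n)q_k-\sum_{i=1}^n\min\{\phi_k(w+r_i),m_k\}.\tag{9}$$

So $S_k$ is continuous and concave, and its slope is $\pi q_k>0$ far to the left.

Assume inductively that $S_{k-1}(v_{k-1})=0$ and that $S_{k-1}<0$ to the left of $v_{k-1}$. This holds for $k=1$. Since $0\le m_{k-1}-m_k\le\kappa\eta$ and $\sum_ir_i=1$, we have

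$$0\le S_k(v_{k-1})\le\kappa\eta .$$

Hence $v_k$ exists, $S_k(v_k)=0$, and $S_k<0$ to the left of $v_k$, which continues the induction. Concavity also gives $S_k\ge0$ on $[v_k,v_{k-1}]$.

To the left of $v_{k-1}$, concavity gives $S_{k-1}'\ge0$. As $\phi_k\le\phi_{k-1}$ and $m_k\le m_{k-1}$, equation (9) yields $S_k'\ge-(\pi+n)\eta$ there. Therefore $S_k(w)\le\zeta$ whenever $0\le w\le v_{k-1}$.

For the output threshold, let

$$S(w)=\pi\Phi(w)-H(w)+\kappa\theta-\pi\Phi(1).$$

Then $S(1)=0$. If $w\in[0,1)$ and $\phi(w)=q_k$, then $w<v_{k-1}$ and $S(w)=S_k(w)$ by (2). If also $w\ge\bar w$, then $k<K$ and $w\ge v_k$. Thus $S\le\zeta$ on $[0,1]$, and $S\ge0$ on $[\bar w,1]$.

If $\pi\Phi(1)\ge\kappa\theta$, then $\pi\Phi-H\ge S\ge0$ on $[\bar w,1]$. Otherwise $\pi\Phi-H\le S\le\zeta\le\zeta H$ on $[0,1]$. $\square$

**Theorem 3.** *Let Assumptions 1–3 hold, with any $\delta\le\Delta$. Put $N=\lfloor\Delta/\delta\rfloor$ and $n=\lceil\Delta/\delta\rceil$.*

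1. *Algorithm 1 with the threshold (6) for $N$ is $\rho R_N$-competitive, and no deterministic algorithm has ratio below $\rho R_n$.*
2. *For $\rho=c$, the optimal ratio is exactly $c(1+\ln\theta)$, both for deterministic and for randomized algorithms.*
3. *The optimal deterministic ratio is $\rho\pi^*$, where $\pi^*$ is the infimum of those $\pi\ge1$ for which some threshold satisfies $H\le\pi\Phi$ on $[\bar w,1]$. For every $\varepsilon>0$, finitely many calls to Algorithm 2 yield a threshold whose ratio is within a factor $1+\varepsilon$ of this optimum.*

*Proof.* For a fixed threshold, $H$ is nondecreasing in $\delta$, because it is a maximum over a growing set of lists. Since $1/n\le\delta\le1/N$, part 1 follows from Lemmas 1–3.

Part 2 follows from part 1, the bound $\rho R_N\le c(1+\ln\theta)$, and Theorem 2.

For part 3, Lemma 1 shows that the optimum is at most $\rho\pi^*$, and Theorem 2 shows that it is at least $\rho$. If $\kappa\theta=1$, then $\pi^*=R_N=1$ and we are done. Otherwise, consider any $\pi$ with $1\le\pi<\pi^*$. The second alternative of Lemma 4 must hold for every $K$. Lemma 2, with $K\to\infty$, then gives the lower bound $\rho\pi$. So the optimum equals $\rho\pi^*$.

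To approximate it, bisect $[1,R_N]$. Each call to Algorithm 2 certifies either the upper bound $\rho\pi$ or the lower bound $\rho\pi/(1+\zeta)$. Here $\zeta\le(\kappa+R_N+n)\eta$, which is arbitrarily small for large $K$. $\square$

## V. Performance Evaluation

We compare worst-case guarantees. After dividing out the common factor $\rho$, the guarantee of [1] is $\kappa(1+\ln\theta)$ and ours is $R_N$.

**Proposition 1.** *Put $\ell=1+\ln(\kappa\theta)$.*

1. *We have $R_N\ge\ell$. If $N>\ell$, then $R_N\le\ell/(1-\ell/N)$.*
2. *If $\theta\le\kappa$, then $R_1$ is the unique root $\pi\ge\kappa$ of*
$$\theta^{(\pi+1)/(\pi+1-\kappa)}=\frac{\pi(\pi+1-\kappa)}\kappa .\tag{10}$$
*If $\kappa\to\infty$ and $\ln\theta/\ln\kappa\to\alpha\in[0,1)$, then $R_1/\kappa\to1/(1-\alpha)$.*
3. *For fixed $\kappa$ and $N$, as $\theta\to\infty$,*
$$R_N=\kappa(1+\ln\theta)-N(\kappa\ln\kappa-\kappa+1)+O(1/\ln\theta).$$

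*Proof.* *Part 1.* The lower bound follows from Theorems 1 and 2. Since $1\le\gamma\le a$, inequality (8) gives $R_N\le(1+R_N/N)\ell$. Rearranging gives the upper bound.

*Part 2.* At $N=1$ and $\pi=\kappa$ we have $Q_j\le\theta$ for $j\ge1$. The left side of (5) is then at least $\sum_{j\ge1}\mathbb EQ_j/\theta=1$, so $R_1\ge\kappa$.

At $\pi=R_1$ we thus have $\gamma=\kappa$ and $b=(\pi+1-\kappa)/\kappa>0$. Moreover $Q_j\le\theta/\kappa\le1$ for $j\ge2$. Direct integration gives

$$\mathbb E\min\{1,Q_1\}=1-\frac b{1+b}\,\theta^{-1/b},\qquad\sum_{j\ge2}\mathbb EQ_j=\frac\theta{(1+b)\pi}.$$

So (5) becomes $\theta^{1+1/b}=b\pi$, which is (10). Equivalently, $b$ is the zero of the strictly decreasing function

$$F(x)=(1+1/x)\ln\theta-\ln x-\ln\big(\kappa(1+x)-1\big),\qquad x>0 .$$

For each fixed $x$, we have $F(x)/\ln\kappa\to\alpha(1+1/x)-1$. Hence $b\to\alpha/(1-\alpha)$, and $R_1/\kappa=1+b-1/\kappa\to1/(1-\alpha)$.

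*Part 3.* By part 1, $b>0$ for large $\theta$, and $b=\Omega(\ln\theta)$. Put $\lambda=\ln\kappa$ and $\mu(s)=M(\theta e^{-s})$, so that $\mu=0$ for $s\le0$. For $s>0$, equation (7) reads

$$b\mu'(s)=1-\mu(s)+\mu(s-\lambda).$$

In particular $0\le\mu'\le1/b$. Integrating gives

$$(b+\lambda)\mu(s)=s+\int_{s-\lambda}^s\big(\mu(s)-\mu(u)\big)\,du,$$

and the integral lies in $[0,\lambda^2/(2b)]$. By (5),

$$N=\int_0^1M(q)\,dq=\int_0^\infty e^{-s}\mu(\ln\theta+s)\,ds .$$

Therefore $N(b+\lambda)=1+\ln\theta+O(1/b)$. Substitute this into $R_N=N(\kappa(1+b)-1)$. $\square$

Part 2 shows that the improvement is unbounded already for ORP\*. For fixed $\theta$ and large $\kappa$, the whole factor $1+\ln\theta$ disappears. For $\theta=\kappa^\alpha$ with $0<\alpha<1$, the guarantee improves by a factor asymptotic to $\alpha(1-\alpha)\ln\kappa$. Part 1 shows that as $N\to\infty$, our deterministic ratio approaches the randomized lower bound of Theorem 2.

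The table gives rounded values, each to be multiplied by $\rho$.

| $\kappa$ | $\theta$ | Guarantee of [1] | $R_1$ | $R_{20}$ | Randomized lower bound $\ell$ |
|---|---|---|---|---|---|
| 2 | 2 | 3.39 | 3.26 | 2.47 | 2.39 |
| 10 | 10 | 33.0 | 25.3 | 6.29 | 5.61 |
| 100 | 10 | 330 | 183 | 9.42 | 7.91 |

The values of $R_1$ come from (10). The values of $R_{20}$ fall in the case $a\le\kappa$, where (5) reads $\sum_{j\ge1}\min\{1,\kappa\theta a^{-j}\}=N$. In that case the threshold is a geometric staircase of the kind used for unit-size requests [6]. The threshold for $a>\kappa$, which covers all of ORP\*, is to our knowledge new.

## VI. Conclusion

We determined the optimal deterministic competitive ratio of ORP with non-concave utilities and forecast error $\rho\in[1,c]$. It is given by equation (5) when $\Delta/\delta$ is an integer, and it can be computed to any accuracy otherwise. The ratio $c(1+\ln\theta)$ of [1] is optimal in their information model, even with randomization. For $\theta>1$, every forecast with $\rho<c$ permits a strictly smaller ratio. We have not determined the exact randomized ratio for $\rho<c$, nor a closed formula for non-integer $\Delta/\delta$ in that case.
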